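# When does empirical partially Bayes testing work? A trichotomy for Gaussian linear models with several variance components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moderated tests estimate the distribution of nuisance variances across genes and use it to compute a p-value for each gene. The approach is known to work with one variance per gene, and for two samples with unequal variances. We determine the designs for which it can work. We consider $n$ independent Gaussian linear models with a common fixed design and arbitrary regression coefficients. Their covariances are linear in variance parameters drawn from an unknown distribution on a known compact convex set with nonempty interior and a largest covariance, such as a box of variance components. We prove that the minimax error for learning the conditional null distribution of a contrast is $n^{-\gamma+o(1)}$, and that nonparametric maximum likelihood attains this rate in every design. Two cones computed from the design determine the regime. If they are equal, then $\gamma=1/2$. If they differ but have the same dimension, then $0<\gamma<1/2$. If their dimensions differ, the error does not tend to zero, and at each level below $1/2$ there is an effect size for which no valid test uniformly approaches the oracle's power. The last case can occur even when every variance parameter has an unbiased estimator.

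## 1 Introduction

We consider thousands of Gaussian linear models, one per gene, that share a design matrix and have only a few observations each. In each model the error covariance is an unknown linear combination of known matrices, and we want to test one contrast. This covers group-specific variances (You et al., 2023), repeated measures (Hoffman and Roussos, 2021), and averages over unequal numbers of cells.

The empirical partially Bayes approach estimates the distribution of the variance parameters from the residuals of all genes. It then computes each p-value conditionally on that gene's residuals, without modeling the regression coefficients. With one variance per gene this is limma (Smyth, 2004). Ignatiadis and Sen (2025) proved that a nonparametric version of limma recovers the oracle p-values at a nearly parametric rate. Ling, Hong and Ignatiadis (2025) carried the approach over to two samples with unequal variances. They proved that their p-values become uniform as the number of genes grows, with the number of replicates fixed.

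Their result removes the Behrens–Fisher difficulty by pooling across genes. It is natural to hope that pooling works in any design in which the variance parameters can be estimated. Table 1, which follows from our results, shows that the answer is more delicate. In all three designs, every variance parameter has an unbiased estimator based on the residuals.

| Design | Minimax calibration error |
|---|---|
| Three groups in duplicate, one variance per group | $n^{-1/2+o(1)}$ |
| Two arms of three donors, variances $\theta_1+\theta_2/(\text{cell count})$, distinct cell counts | $n^{-\gamma+o(1)}$ with $0<\gamma<1/2$ |
| The first design, adjusted for one covariate that varies within each group | bounded away from zero |

*Table 1: Comparing two group means when $n$ genes are available.*

The reason is that residuals do not reveal the distribution of the variance parameters directly. They reveal its Laplace transform on a cone that depends on the design. A p-value requires the same transform on a second cone, which contains the first. The problem is therefore one of analytic continuation between two cones.

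We solve this problem under a compactness condition on the variances (Assumption 1). Theorem 2 shows that every design has a minimax exponent, gives a variational formula for it, and shows that the nonparametric maximum likelihood estimator (NPMLE) attains it. Theorem 3, our main result, gives necessary and sufficient conditions for each of the three regimes in Table 1. Whether learning is possible at all is decided by comparing the ranks of two matrices. Theorem 4 shows that the same comparison decides whether valid tests can attain the power of an oracle. The lower bounds apply to all procedures, including those that use more than the residuals, in the worst case over the regression coefficients.

Thus the nearly parametric rate known for limma is special to a class of designs, which we identify. Outside that class the rate is slower by a power of $n$, or learning fails.

## 2 Statistical setting

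For units $i=1,\dots,n$ we observe independent vectors $Y_i\in\mathbb R^K$ with

$$
Y_i\mid\theta_i\sim \mathrm N\big(X\beta_i,\Sigma(\theta_i)\big),\qquad \Sigma(\theta)=\sum_{j=1}^m\theta_jV_j,\qquad \theta_i\overset{\text{iid}}{\sim}G. \tag{1}
$$

The matrix $X\in\mathbb R^{K\times(K-r)}$ has full column rank, with $r\ge1$ residual degrees of freedom. The matrices $V_j$ are known and symmetric. The $\beta_i$ are fixed and arbitrary, and $G$ is an unknown distribution on a known set $\Theta\subset\mathbb R^m$. For a fixed $c\neq0$ we test the hypotheses $\mu_i:=c^\top\beta_i=0$, and $\mathcal H_0$ denotes the set of true nulls. The *design* $(X,c,V_1,\dots,V_m)$ stays fixed as $n\to\infty$.

**Assumption 1.** The set $\Theta$ is compact and convex with nonempty interior, and $\Sigma(\theta)$ is positive definite on $\Theta$. There is $\theta_*\in\Theta$ such that $\Sigma(\theta)\preceq\Sigma(\theta_*)$ for all $\theta\in\Theta$.

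For example, suppose that the $V_j$ are positive semidefinite with a positive definite sum. Then any box $\prod_j[L_j,U_j]$ with $0<L_j<U_j<\infty$ qualifies. Ling et al. (2025) also assume that the variances lie in such a box.

Define the spaces of residual contrasts and of null contrasts,

$$
\mathcal R=\{t:X^\top t=0\}\ \subset\ \mathcal N=\{t:X^\top t\in\operatorname{span}(c)\}.
$$

They have dimensions $r$ and $r+1$. The statistic $t^\top Y_i$ always has mean zero if $t\in\mathcal R$, and it has mean zero under the null if $t\in\mathcal N$. Its variance given $\theta_i$ is $\theta_i\cdot q(t)$, where

$$
q(t)=(t^\top V_1t,\dots,t^\top V_mt). \tag{2}
$$

The two cones of the introduction are $q(\mathcal R)\subset q(\mathcal N)$.

Choose a basis $a,b_1,\dots,b_r$ of $\mathcal N$ that is orthonormal for $\Sigma(\theta_*)$ and has $b_k\in\mathcal R$. Rescale $c$ so that $X^\top a=c$. Put $Z_i=a^\top Y_i$ and $R_i=(b_k^\top Y_i)_{k\le r}$. Then

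$$
(Z_i-\mu_i,R_i)\mid\theta_i\sim\mathrm N(0,S(\theta_i)),\qquad \lambda I\preceq S(\theta)\preceq S(\theta_*)=I, \tag{3}
$$

where $S$ is linear and $\lambda\in(0,1)$ is a constant. In these coordinates we write $t=(s,u)\in\mathbb R\times\mathbb R^r$ for elements of $\mathcal N$. Thus $\mathcal R=\{s=0\}$ and $\theta\cdot q(t)=t^\top S(\theta)t$.

For a signed measure $h$ on $\Theta$, let $p_h(z,x)$ be the $h$-mixture of the densities in (3), and let $f_h(x)=\int p_h(z,x)\,dz$. The Fourier transform of $p_h$ is

$$
\psi_h(t)=\int e^{-\theta\cdot q(t)/2}\,dh(\theta). \tag{4}
$$

It extends to an entire function of $t\in\mathbb C^{r+1}$. Transposes and dot products never involve complex conjugation, and $|\cdot|$ is the usual norm. The letter $C$ denotes constants that do not depend on $n\ge2$, $G$ or $\beta$.

## 3 Empirical partially Bayes with several variance components

### 3.1 Oracle partially Bayes

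Under the null, the distribution function of $Z_i$ given $R_i=x$ is

$$
F_G(z\mid x)=\frac{1}{f_G(x)}\int_{-\infty}^z p_G(w,x)\,dw .
$$

An oracle who knows $G$ can report the one-sided p-value $1-F_G(Z_i\mid R_i)$, or the two-sided p-value

$$
P_i(G)=2\min\{F_G(Z_i\mid R_i),\,1-F_G(Z_i\mid R_i)\}.
$$

For $i\in\mathcal H_0$, both are exactly uniform given all residuals. This construction goes back to Brown (1965). For two samples with unequal variances, $P_i(G)$ is the dual variance oracle p-value of Ling et al. (2025).

### 3.2 Empirical partially Bayes implementation

We estimate $G$ by the NPMLE of Kiefer and Wolfowitz (1956), applied to the residuals:

$$
\hat G\in\operatorname{argmax}\{\ell(G'):G'\text{ a distribution on }\Theta\},\qquad \ell(G')=\sum_{i=1}^n\log f_{G'}(R_i). \tag{5}
$$

Any measurable choice of maximizer may be used. We then report $P_i(\hat G)$.

We judge an estimate $\hat F$ of $F_G(\cdot\mid R_1)$ by its Kolmogorov distance from the truth. The minimax calibration error is

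$$
\rho_n=\inf_{\hat F}\ \sup_{G,\beta}\ \mathbb E\Big[\sup_z\big|\hat F(z)-F_G(z\mid R_1)\big|\Big], \tag{6}
$$

where $\hat F$ is any distribution function computed from $Y_1,\dots,Y_n$. To explain the name, suppose that $\hat F$ is continuous, strictly increasing and computed from the residuals. If $\mu_1=0$, the loss in (6) then equals

$$
\sup_{\alpha\in(0,1)}\big|\mathbb P[1-\hat F(Z_1)\le\alpha\mid R_1,\dots,R_n]-\alpha\big| .
$$

This is the criterion of conditional uniformity used by Ling et al. (2025), applied to the one-sided p-value. For the two-sided p-value, the error is at most twice the loss.

### 3.3 The optimal rate

Let $\mathcal M$ be the set of signed measures $h$ on $\Theta$ with $h(\Theta)=0$ and $\|h\|:=|h|(\Theta)\le1$. Define

$$
A(h)=\sup_{u\in\mathbb C^r}|\psi_h(0,u)|\,e^{-|\operatorname{Im}u|^2},\qquad B(h)=\sup_{t\in\mathbb R^{r+1}}|\psi_h(t)| .
$$

Both lie in $[0,1]$. The first measures how visible a perturbation $h$ of the prior is in the residuals. The second measures its effect on the null distribution. With the convention $0^0=1$, put

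$$
\gamma=\tfrac12\max\{\zeta\in[0,1]:B(h)\le A(h)^\zeta\text{ for all }h\in\mathcal M\},\qquad \varepsilon_n=n^{-\gamma}(\log n)^{3(r+1)/2}. \tag{7}
$$

The admissible values of $\zeta$ form a closed interval containing $0$, so the maximum exists.

**Theorem 2 (Minimax exponent).** Under Assumption 1, $\rho_n=n^{-\gamma+o(1)}$. Moreover, the NPMLE satisfies

$$
\sup_{G,\beta}\ \max_{i\le n}\ \mathbb E\Big[\sup_z\big|F_{\hat G}(z\mid R_i)-F_G(z\mid R_i)\big|\Big]\le C\varepsilon_n .
$$

The proof is in Supplements B and C. The estimator does not use the value of $\gamma$, and $G$ itself need not be identifiable.

## 4 Which designs allow it?

### 4.1 The trichotomy

For $\mathcal S\in\{\mathcal R,\mathcal N\}$, let $\Pi_{\mathcal S}$ be the orthogonal projection onto $\mathcal S$, and define

$$
d(\mathcal S)=\max_{t\in\mathcal S}\ \operatorname{rank}\big[\Pi_{\mathcal S}V_1t,\ \dots,\ \Pi_{\mathcal S}V_mt\big]. \tag{8}
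$$

This is the maximal rank of the differential of $q$ on $\mathcal S$, that is, the dimension of the cone $q(\mathcal S)$. Almost every $t\in\mathcal S$ attains the maximum, so one random draw suffices to compute it.

**Theorem 3 (Trichotomy).** Under Assumption 1, exactly one of the following holds.

1. $q(\mathcal R)=q(\mathcal N)$. Then $\gamma=1/2$.
2. $q(\mathcal R)\ne q(\mathcal N)$ and $d(\mathcal R)=d(\mathcal N)$. Then $0<\gamma<1/2$.
3. $d(\mathcal R)<d(\mathcal N)$. Then $\gamma=0$ and $\inf_n\rho_n>0$.

The proof is in Supplement D. The regime depends only on the design, although the value of $\gamma$ in regime 2 may also depend on $\Theta$. We do not have a closed form for that value.

In regime 1, each null contrast is matched by a residual contrast with the same variance for every $\theta$. In regime 2 this matching holds on an open set of null contrasts but not everywhere, and the remaining contrasts are reached by analytic continuation. In regime 3, some polynomial vanishes on $q(\mathcal R)$ but not on $q(\mathcal N)$. It yields two priors with the same residual distribution and different null distributions.

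The classical condition for estimating $\theta$ from residuals is that the quadratic forms $t^\top V_jt$ be *linearly* independent on $\mathcal R$ (Rao, 1971). By contrast, $d(\mathcal R)$ counts *algebraically* independent forms. There can be $r(r+1)/2$ of the former but only $r$ of the latter.

### 4.2 Power

One might hope to avoid regime 3 by giving up conditional p-values. We next show that the obstruction also affects power.

Let $\mathrm{Pow}(G;\alpha,\mu)$ be the power of the Neyman–Pearson test of $\mu_1=0$ against $\mu_1=\mu$ at level $\alpha$, based on $(Z_1,R_1)$ with $G$ known. A test $T=T(Y_1,\dots,Y_n)\in[0,1]$ has level $\alpha$ if $\mathbb E[T]\le\alpha$ for all $G$ and all $\beta$ with $\mu_1=0$. Define

$$
\mathrm{Reg}_n(\alpha,\mu)=\inf_{T\text{ of level }\alpha}\ \sup_{G,\ \beta:\,\mu_1=\mu}\big\{\mathrm{Pow}(G;\alpha,\mu)-\mathbb E[T]\big\}.
$$

**Theorem 4 (Oracle power).** Suppose that Assumption 1 holds, and fix $\alpha\in(0,1/2)$.

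(a) If $d(\mathcal R)=d(\mathcal N)$, then $\sup_{\mu\neq0}\mathrm{Reg}_n(\alpha,\mu)\le C\varepsilon_n\to0$.

(b) If $d(\mathcal R)<d(\mathcal N)$, then $\inf_n\mathrm{Reg}_n(\alpha,\mu)>0$ for some $\mu>0$.

The proof is in Supplement E. Part (b) does not say that valid tests fail to exist. It says that not knowing $G$ has a cost that no number of genes removes. Our lower bounds treat the $\beta_i$ as arbitrary, as the partially Bayes approach does. They do not cover the easier problem in which most hypotheses are assumed to be null.

### 4.3 False discovery rate and frequency interpretation

Let $\kappa_n=C_0(\log n)^{r+1}$, where $C_0$ is the constant of Lemma S2 and depends only on $r$ and $\lambda$. Following Berger and Boos (1994) and Ignatiadis and Wager (2022), we can maximize the p-value over a confidence set:

$$
\mathcal C_n=\{G':\ell(G')\ge\ell(\hat G)-\kappa_n\},\qquad P_i^+=\sup_{G'\in\mathcal C_n}P_i(G').
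$$

**Proposition 5.** Suppose that Assumption 1 holds, and let $\alpha\in(0,1)$.

(a) Under (1), the Benjamini–Hochberg procedure at level $\alpha$ applied to $P_1^+,\dots,P_n^+$ has false discovery rate at most $\alpha|\mathcal H_0|/n+1/n$. Moreover, $\max_i\mathbb E|P_i^+-P_i(G)|\le C\varepsilon_n$.

(b) If $\theta_1,\dots,\theta_n\in\Theta$ are fixed rather than random, then

$$
\frac1n\sum_{i\in\mathcal H_0}\mathbb P[P_i(\hat G)\le\alpha]\le\alpha+C\varepsilon_n .
$$

The proof is in Supplement F. Part (a) bounds the false discovery rate in finite samples for every design, with p-values that converge to the oracle's in regimes 1 and 2. In those regimes, part (b) shows that the plug-in p-values are asymptotic compound p-values. We have not optimized $C_0$.

## 5 Applications to common designs

In this section $\Theta$ is any box $\prod_j[L_j,U_j]$ with $0<L_j<U_j<\infty$.

**Proposition 6.**

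(a) *Group-specific variances.* Suppose that the observations form $m$ groups, each with its own variance. Suppose also that the size of each group exceeds the rank of its rows of $X$. Then every contrast is in regime 1.

(b) *Pseudobulk comparisons.* Compare the means of two nonempty arms, where observation $k$ has variance $\theta_1+\theta_2w_k$. If the known weights $w_k>0$ are distinct and one arm has at least three observations, then the design is in regime 2.

(c) *Duplicates with a covariate.* Take $m\ge3$ groups of two observations, each with its own mean and variance. Adjust for one covariate that varies within every group. Then the comparison of two group means is in regime 3, although each variance has an unbiased estimator.

(d) *Observation-specific variances.* If each observation has its own variance, then every $X$ and $c$ give regime 3.

In all four parts the observations are independent given $\theta$. The proof is in Supplement G. Part (a) contains limma and the two-sample problem with at least two replicates per sample. In part (b), $w_k$ is the reciprocal of the number of cells from donor $k$, and $\theta_1$ and $\theta_2$ are the between-donor and within-donor variances.

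**Remark 7.** The exponent in regime 2 can be arbitrarily small. In the model of part (b), take two arms of two observations, with weights $(1,4)$ and $(2,3+\epsilon)$. The design is in regime 2 for $0<\epsilon<1$, and $\gamma\to0$ as $\epsilon\to0$ (Supplement G).

## 6 Further related work

The closest results are those of Ignatiadis and Sen (2025) and Ling et al. (2025), whose designs lie in regime 1. Ling et al. do not restrict their NPMLE to a known set. They also study a procedure that models only the variance ratio, which we do not treat.

Nandy, Ling and Ignatiadis (2026) obtain nearly parametric rates in homoscedastic linear models with a mean–variance trend. Ignatiadis and Ma (2025) develop hierarchical Bayes versions of partially Bayes p-values and prove calibration results for them. Ignatiadis and Roquain (2026) obtain finite-sample false discovery rate control for moderated statistics under a group invariance of the null. To our knowledge, neither a characterization of the feasible designs nor the existence of regime 2 has appeared before.

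Several of our tools have precedents. Multiplying a transform by a polynomial to obtain indistinguishable distributions is standard in work on the Cramér–Wold theorem (Cuesta-Albertos, Fraiman and Ransford, 2007). Related identification questions arise for random coefficient models (Hermann and Holzmann, 2021) and for finite mixtures of centered Gaussians (Taveira Blomenhofer et al., 2022).

Expressing minimax rates through a modulus of continuity is due to Donoho and Liu (1991). Polyanskiy, Suresh and Wu (2017) evaluate such moduli by complex analysis. Lemma S1 rests on the isometry of Bargmann (1961). Lemma S2 follows the entropy arguments of Ghosal and van der Vaart (2001) and Zhang (2009).

---

## Supplement A: Preliminaries

We write $\varphi$ for the standard normal density in any dimension and $\delta_*$ for the point mass at $\theta_*$. We also put

$$
\mathfrak H^2(G,G')=\int\big(\sqrt{f_G}-\sqrt{f_{G'}}\big)^2,\qquad \chi^2(h)=\int f_h^2/\varphi .
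$$

By (3), every distribution $G$ and every signed measure $h$ satisfy

$$
f_G\le\lambda^{-r/2}\varphi,\qquad p_G\le\lambda^{-(r+1)/2}\varphi, \tag{S1}
$$

$$
|\psi_h(t)|\le\|h\|\exp\big\{(|\operatorname{Im}t|^2-\lambda|\operatorname{Re}t|^2)/2\big\}. \tag{S2}
$$

If $\theta$ is an interior point of $\Theta$, then $\theta+\delta\theta_*\in\Theta$ for some $\delta>0$, so $S(\theta)\preceq(1-\delta)I$. The same $\delta$ can be used throughout any compact subset of the interior.

**Lemma S1.** For $h\in\mathcal M$,
$$
A(h)\le\chi(h)\le C\,A(h)\{\log(e/A(h))\}^{r/2},
$$
where the right side is zero if $A(h)=0$.

*Proof.* By (S1), $f_h/\varphi$ is bounded. Expand it in orthonormal Hermite polynomials as $\sum_k g_k\mathrm{He}_k/\sqrt{k!}$, where $k$ is a multi-index. Then $\chi^2(h)=\sum_kg_k^2$. The Hermite generating function gives

$$
e^{u^\top u/2}\,\psi_h(0,u)=\sum_kg_k\frac{(iu)^k}{\sqrt{k!}},\qquad u\in\mathbb C^r .
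$$

By Cauchy–Schwarz, the right side has modulus at most $\chi(h)e^{|u|^2/2}$. Since $|e^{u^\top u/2}|e^{-|u|^2/2}=e^{-|\operatorname{Im}u|^2}$, the first inequality follows.

The monomials $u^k/\sqrt{k!}$ are orthonormal for the density $\pi^{-r}e^{-|u|^2}$ on $\mathbb C^r$. Together with (S2), this gives

$$
\pi^r\chi^2(h)=\int_{\mathbb C^r}|\psi_h(0,u)|^2e^{-2|\operatorname{Im}u|^2}du\le\int_{\mathbb C^r}\min\{A(h)^2,e^{-\lambda|u|^2}\}\,du .
$$

Splitting the last integral at $\lambda|u|^2=4\log(e/A(h))$ proves the second inequality. ∎

## Supplement B: Proof of the upper bound in Theorem 2

**Lemma S2.** Suppose either that $\theta_i\overset{\text{iid}}\sim G$, or that the $\theta_i\in\Theta$ are fixed with empirical distribution $G$. There is $C_0=C_0(r,\lambda)$ such that, with $\kappa_n=C_0(\log n)^{r+1}$, the event

$$
\mathcal E=\Big\{\ell(G')-\ell(G)\le\kappa_n-\tfrac n2\mathfrak H^2(G',G)\ \text{ for all }G'\Big\}
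$$

has probability at least $1-1/n$.

*Proof.* Choose $M$ so that the ball $\mathcal B=\{|x|^2\le M\log n\}$ has probability at least $1-1/(2n^2)$ under every $f_{G'}$. On $\mathcal B$, all these densities are at least $n^{-M_1}$ for a constant $M_1$. Put $\eta=n^{-M_1-1}/3$.

For $v\ge0$, the first $k$ terms of the series for $e^{-v}$ have error at most $(ev/k)^k$. On $\mathcal B$, the exponents of our Gaussian densities are $O(\log n)$. So for some $k=O(\log n)$, every $f_{G'}$ is within $\eta$ on $\mathcal B$ of a polynomial of degree at most $2k$.

These polynomials are uniformly bounded on $\mathcal B$ and lie in a space of dimension at most $(2k+1)^r$. By the volume bound, a maximal $\eta$-separated subset of them has logarithmic cardinality at most $C(\log n)^{r+1}$. Let $\mathcal G$ contain one prior for each polynomial in this subset. Every $G'$ then has a $G''\in\mathcal G$ with $|f_{G'}-f_{G''}|\le3\eta$ on $\mathcal B$. Hence

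$$
|\log f_{G'}-\log f_{G''}|\le1/n\ \text{ on }\mathcal B,\qquad \mathfrak H^2(G',G'')\le2/n^2. \tag{S3}
$$

For each $G''$,

$$
\mathbb E\,e^{\{\ell(G'')-\ell(G)\}/2}\le\Big(\int\sqrt{f_{G''}f_G}\Big)^n\le e^{-n\mathfrak H^2(G'',G)/2}.
$$

For fixed $\theta_i$, the first step is the inequality between geometric and arithmetic means. By Markov's inequality and a union bound, the following holds with probability at least $1-1/n$: all $R_i$ lie in $\mathcal B$, and

$$
\ell(G'')-\ell(G)\le2\log(2n|\mathcal G|)-n\mathfrak H^2(G'',G)\quad\text{for all }G''\in\mathcal G .
$$

Now use (S3) and $\mathfrak H^2(G'',G)\ge\mathfrak H^2(G',G)/2-\mathfrak H^2(G',G'')$. ∎

The event $\mathcal E$ depends only on the residuals. Since $\ell(\hat G)\ge\ell(G)$, on $\mathcal E$ we have

$$
G\in\mathcal C_n,\qquad \mathfrak H^2(G',G)\le4\kappa_n/n\quad\text{for all }G'\in\mathcal C_n. \tag{S4}
$$

**Lemma S3.** For each $G$ there is a function $e_G\ge0$ with $\int e_Gf_G\le C\varepsilon_n$ and the following property. If $\mathfrak H^2(G',G)\le4\kappa_n/n$, then

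$$
\|p_{G'}-p_G\|_1\le C\varepsilon_n,\qquad \sup_z|F_{G'}(z\mid x)-F_G(z\mid x)|\le e_G(x)\ \text{ for all }x .
$$

*Proof.* Let $h=(G'-G)/2\in\mathcal M$. By Lemma S1 and (S1), $A(h)\le\chi(h)\le\lambda^{-r/4}\mathfrak H(G',G)$. So (7) gives

$$
B(h)\le b_n:=Cn^{-\gamma}(\log n)^{(r+1)/2}.
$$

By Fourier inversion and (S2), splitting the integral at $|t|^2=C\log n$,

$$
\|p_{G'}-p_G\|_\infty\le C\int\min\{b_n,e^{-\lambda|t|^2/2}\}\,dt\le b_n':=Cb_n(\log n)^{(r+1)/2}.
$$

By (S1), $|p_{G'}-p_G|$ is thus bounded by $\bar p=\min\{b_n',C\varphi\}$, which does not depend on $G'$. The same splitting gives $\int\bar p\le C\varepsilon_n$. Finally,

$$
f_G(x)\{F_{G'}-F_G\}(z\mid x)=\int_{-\infty}^z(p_{G'}-p_G)(w,x)\,dw+(f_G-f_{G'})(x)\,F_{G'}(z\mid x).
$$

We may therefore take $e_G(x)=2\int\bar p(z,x)\,dz/f_G(x)$. ∎

Since $\hat G\in\mathcal C_n$, the loss for unit $i$ is at most $e_G(R_i)+\mathbf 1(\mathcal E^c)$. Taking expectations proves the upper bound. ∎

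## Supplement C: Proof of the lower bound in Theorem 2

For two priors $G_0,G_1$, abbreviate $f_j=f_{G_j}$ and $F_j=F_{G_j}$, and put

$$
\Delta(x)=\sup_z|F_1(z\mid x)-F_0(z\mid x)|,\qquad D=\int\Delta\,\min(f_0,f_1).
$$

**Lemma S4.** If $\mathfrak H(G_0,G_1)\le1/(2\sqrt n)$, then $\rho_n\ge D/4$.

*Proof.* The vector $Y_i$ is equivalent to $(R_i,\hat\beta_i)$, where $\hat\beta_i$ is the least squares estimator. Draw the $\beta_i$ independently from $\mathrm N(0,\tau^2I)$. For each fixed $w$, the total variation distance between $\mathrm N(w,\tau^2I)$ and $\mathrm N(0,\tau^2I)$ tends to zero as $\tau\to\infty$. By dominated convergence, the law of $(R_i,\hat\beta_i)$ under $G_j$ is within $o(1)$ of $f_j\otimes\mathrm N(0,\tau^2I)$ in total variation.

The losses of $\hat F$ under $G_0$ and $G_1$ lie in $[0,1]$, and their sum is at least $\Delta(R_1)$. Letting $\tau\to\infty$ with $n$ fixed gives

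$$
2\rho_n\ge\int\Delta(x_1)\min\big(f_0^{\otimes n},f_1^{\otimes n}\big)\ge D\int\min\big(f_0^{\otimes(n-1)},f_1^{\otimes(n-1)}\big).
$$

The last integral is at least $1-\sqrt n\,\mathfrak H(G_0,G_1)\ge1/2$. ∎

**Lemma S5.** Let $h\in\mathcal M$ satisfy $\chi(h)\le1/(2\sqrt n)$. Then for all real $t$ and all $L>0$,

$$
|\psi_h(t)|\le\chi(h)+|t|\big(8L\rho_n+2e^{-L^2/2}\big).
$$

*Proof.* Let $h=h_+-h_-$ be the Jordan decomposition, and put

$$
G_0=(1-\|h\|/2)\delta_*+h_-,\qquad G_1=(1-\|h\|/2)\delta_*+h_+ .
$$

Then $G_1-G_0=h$ and $f_j\ge\varphi/2$. Hence $\mathfrak H(G_0,G_1)\le\chi(h)$, and Lemma S4 gives $D\le4\rho_n$. Also $\|f_1-f_0\|_1\le\chi(h)$ by Cauchy–Schwarz.

Write $t=(s,u)$, and let $c_j(x)=\int e^{isz}\,dF_j(z\mid x)$. Then $\psi_h(t)=\int e^{iu\cdot x}(f_1c_1-f_0c_0)\,dx$, so

$$
|\psi_h(t)|\le\|f_1-f_0\|_1+\int|c_1-c_0|\min(f_0,f_1).
$$

Integration by parts gives

$$
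|c_1(x)-c_0(x)|\le|s|\int|F_1-F_0|(z\mid x)\,dz\le|s|\Big\{2L\Delta(x)+\sum_{j=0,1}\int(|z|-L)_+\,dF_j(z\mid x)\Big\}.
$$

Under each $p_{G_j}$, the first coordinate is a mixture of centered normals with variance at most one. So each term of the sum has integral at most $e^{-L^2/2}$ against $f_j$. ∎

*The case $\gamma<1/2$.* Fix $\zeta\in(2\gamma,1)$. By (7), there are $h\in\mathcal M$ and a real $t_0$ with $|\psi_h(t_0)|>A(h)^\zeta$. In particular $A(h)<1$.

If $A(h)=0$, then $\chi(h)=0$, and Lemma S5 with a large fixed $L$ gives a positive lower bound for $\rho_n$ that does not depend on $n$. We record this for later use:

$$
A(h)=0<B(h)\ \text{ for some }h\in\mathcal M\quad\Longrightarrow\quad\inf_n\rho_n>0. \tag{S5}
$$

Suppose now that $A(h)>0$. Let $h_k$ be the image of $h^{\otimes k}$ under the map that averages $k$ points. Since $\Theta$ is convex, $h_k\in\mathcal M$. Since $q$ is quadratic,

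$$
\psi_{h_k}(t)=\psi_h(t/\sqrt k)^k,\qquad A(h_k)=A(h)^k .
$$

Lemma S1 gives $\chi(h_k)\le C_hk^{r/2}A(h)^k$. Let $k$ be the least positive integer for which this bound is at most $1/(2\sqrt n)$. Then $k=O(\log n)$ and $A(h)^k=n^{-1/2+o(1)}$. Apply Lemma S5 to $h_k$, with $t=\sqrt k\,t_0$ and $L=\sqrt{2\log n}$:

$$
n^{-\zeta/2+o(1)}\le|\psi_h(t_0)|^k\le n^{-1/2}+O(\log n)\,(\rho_n+1/n).
$$

Since $\zeta<1$, it follows that $\rho_n\ge n^{-\zeta/2+o(1)}$. Now let $\zeta\downarrow2\gamma$.

*The case $\gamma=1/2$.* Let $G'$ be the point mass at an interior point of $\Theta$. Take $G_0=\delta_*$ and $G_1=(1-\eta)\delta_*+\eta G'$ with $\eta\le1/2$. By (S1), $\mathfrak H(G_0,G_1)\le C\eta$. Moreover,

$$
F_1-F_0=\frac{\eta f_{G'}}{f_1}\,(F_{G'}-F_0).
$$

Here $F_0(\cdot\mid x)$ is standard normal, whereas $F_{G'}(\cdot\mid x)$ has variance less than one. Since $\varphi/2\le f_1\le\lambda^{-r/2}\varphi$, we get $D\ge\eta/C$. Take $\eta$ to be a small multiple of $n^{-1/2}$. Lemma S4 then gives $\rho_n\ge n^{-1/2}/C$. ∎

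## Supplement D: Proof of Theorem 3

The theorem follows from the next four lemmas and (S5).

**Lemma S6.** If $q(\mathcal R)=q(\mathcal N)$, then $\gamma=1/2$.

*Proof.* By (4), $\psi_h(t)$ depends only on $q(t)$. So $|\psi_h(t)|\le A(h)$ whenever $q(t)\in q(\mathcal R)$, and hence $B(h)\le A(h)$. ∎

**Lemma S7.** If $d(\mathcal R)=d(\mathcal N)$, then $\gamma>0$.

*Proof.* Call the common value $d$; it is at least one. Choose a unit vector $t_0\in\mathcal R$ at which $q|_{\mathcal R}$ has rank $d$. Then $q|_{\mathcal N}$ has constant rank $d$ near $t_0$. By the constant rank theorem, it maps a neighborhood of $t_0$ into a $d$-dimensional submanifold of $\mathbb R^m$. The map $q|_{\mathcal R}$ is a submersion into this submanifold at $t_0$, so its image contains a relative neighborhood of $q(t_0)$.

Hence there is $\delta\in(0,1)$ such that $q(t)\in q(\mathcal R)$ whenever $t\in\mathcal N$ and $|t-t_0|\le\delta$. By homogeneity, the same holds for all real multiples of such $t$.

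Write an arbitrary real $t$ as $\varrho(t_0\cos\phi+t_1\sin\phi)$, where $\varrho\ge0$, $\phi\in[0,\pi]$ and $t_1$ is a unit vector orthogonal to $t_0$. For $h\in\mathcal M$, consider the entire function

$$
g(w)=\psi_h\big(\varrho(t_0\cos w+t_1\sin w)\big).
$$

On the real segment $[-\delta,\delta]$ we have $|g|\le A(h)$. The real and imaginary parts of $t_0\cos w+t_1\sin w$ have norms $\cosh(\operatorname{Im}w)$ and $|\sinh(\operatorname{Im}w)|$. By (S2), $|g|\le1$ on the strip $\{\tanh^2(\operatorname{Im}w)<\lambda\}$.

We apply the two-constants theorem (Ransford, 1995, Section 4.3) to this strip with the segment removed. It gives $|g(w)|\le A(h)^{\omega(w)}$, where $\omega(w)$ is the harmonic measure of the segment seen from $w$. The function $\omega$ is positive, and it extends continuously to the segment with value one. So $\omega_0=\min_{[0,\pi]}\omega$ is positive and depends only on $\delta$ and $\lambda$. Taking $w=\phi$ gives $B(h)\le A(h)^{\omega_0}$. ∎

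**Lemma S8.** If $q(\mathcal R)\ne q(\mathcal N)$, then $\gamma<1/2$.

*Proof.* It suffices to find a signed measure $h$ of total mass zero with $B(h)>A(h)$, since we may then rescale it into $\mathcal M$.

*Step 1: a separating polynomial.* Choose a unit vector $t_0\in\mathcal N$ with $v_0:=q(t_0)\notin q(\mathcal R)$. Recall that $\theta_*\cdot q(t)=t^\top t$. For small $\eta>0$, the quadratic form

$$
Q_0(v)=(\theta_*\cdot v)^2-\eta\sum_{j=1}^m\{v_j-(\theta_*\cdot v)v_{0j}\}^2
$$

satisfies $Q_0(v_0)=1$ and $0\le Q_0(q(0,u))<1$ for all real unit vectors $u$.

We need such a bound for complex unit vectors too. If $u\in\mathbb C^r$ and $|u|=1$, then $|u^\top u|\le1$. Equality holds only if $u$ is a unimodular multiple of a real vector, and in that case $|Q_0(q(0,u))|<1$. So $|u^\top u|$ is bounded away from one on the compact set of unit vectors with $|Q_0(q(0,u))|\ge1$.

For a large integer $J$, the polynomial $Q(v)=(\theta_*\cdot v)^{J-2}Q_0(v)$, which is homogeneous of degree $J$, therefore satisfies

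$$
Q(v_0)=1,\qquad \sigma:=\max_{u\in\mathbb C^r,\ |u|=1}|Q(q(0,u))|<1 .
$$

*Step 2: realizing the polynomial by a measure.* Choose a basis $\xi_1,\dots,\xi_m$ of $\mathbb R^m$ with $\theta_*-\xi_j\in\Theta$. Write $Q(v)=\tilde Q(\xi_1\cdot v,\dots,\xi_m\cdot v)$, and for $0<\delta\le1/J$ put

$$
Q_\delta(v)=\tilde Q\Big(\frac{e^{\delta\xi_1\cdot v/2}-1}{\delta/2},\dots,\frac{e^{\delta\xi_m\cdot v/2}-1}{\delta/2}\Big).
$$

The function $e^{-\theta_*\cdot v/2}Q_\delta(v)$ is a finite linear combination of functions $e^{-\theta\cdot v/2}$. The points that occur are $\theta=\theta_*-\delta\sum_jk_j\xi_j$ with integers $k_j\ge0$ and $\sum_jk_j\le J$. They lie in $\Theta$ by convexity. So there is a signed measure $h_\delta$ on $\Theta$ with

$$
\psi_{h_\delta}(t)=e^{-t^\top t/2}\,Q_\delta(q(t)).
$$

Its total mass is $Q_\delta(0)=0$.

As $\delta\to0$, we have $Q_\delta\to Q$ locally uniformly, and $|Q_\delta(q(t))|\le C|t|^{2J}e^{C\delta|t|^2}$. Put $M_J=\max_{\varrho\ge0}\varrho^{2J}e^{-\varrho^2/2}$. Then

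$$
A(h_\delta)=\sup_{u\in\mathbb C^r}|Q_\delta(q(0,u))|\,e^{-|u|^2/2}\longrightarrow\sigma M_J,\qquad B(h_\delta)\ge|\psi_{h_\delta}(\sqrt{2J}\,t_0)|\longrightarrow M_J .
$$

Thus $B(h_\delta)>A(h_\delta)$ for small $\delta$. ∎

**Lemma S9.** If $d(\mathcal R)<d(\mathcal N)$, there is $h\in\mathcal M$ with compact support in the interior of $\Theta$ such that $f_h=0$ and $p_h\ne0$. In particular $A(h)=0<B(h)$, and $\gamma=0$.

*Proof.* We use the Jacobian criterion: real polynomials are algebraically independent if and only if their gradients are linearly independent at some point (see Ehrenborg and Rota, 1993). Choose $d(\mathcal N)$ coordinates of $q$ that are algebraically independent on $\mathcal N$. They are algebraically dependent on $\mathcal R$. So some polynomial $Q$ vanishes on $q(\mathcal R)$ but not identically on $q(\mathcal N)$.

Let $b\ge0$ be a nonzero smooth function with compact support in the interior of $\Theta$. Let $h$ have Lebesgue density $Q(2\nabla)b$. Integration by parts gives

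$$
\psi_h(t)=Q(q(t))\int e^{-\theta\cdot q(t)/2}\,b(\theta)\,d\theta .
$$

This vanishes on $\mathcal R$, so $f_h=0$ and $h(\Theta)=0$. It does not vanish identically on $\mathcal N$, because the integral is positive for real $t$. Finally, rescale $h$ into $\mathcal M$. ∎

## Supplement E: Proof of Theorem 4

We abbreviate $\mathrm{Pow}(G)=\mathrm{Pow}(G;\alpha,\mu)$.

### E.1 Proof of part (a)

We may assume $n\ge3$. Compute $\hat G$ from $R_2,\dots,R_n$, and put $\delta=\|p_{\hat G}-p_G\|_1$. By Lemmas S2 and S3, $\mathbb E\delta\le C_1\varepsilon_n$ for a constant $C_1$.

Apply the Neyman–Pearson test for $\hat G$ to $(Z_1,R_1)$. Given $\hat G$, its size is at most $\alpha+\delta$ and its power is at least $\mathrm{Pow}(\hat G)-\delta$. The Neyman–Pearson test for $G$, multiplied by $\alpha/(\alpha+\delta)$, has level $\alpha$ under $\hat G$. Hence

$$
\mathrm{Pow}(\hat G)\ge\mathrm{Pow}(G)-\delta-\delta/\alpha .
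$$

Multiplying our test by $\alpha/(\alpha+C_1\varepsilon_n)$ therefore gives level $\alpha$ and regret at most $C\varepsilon_n$, uniformly in $\mu$. By Lemma S7, $\varepsilon_n\to0$. ∎

### E.2 Proof of part (b)

Let $z_\alpha>0$ be the upper $\alpha$-quantile of the standard normal distribution. Take $h$ from Lemma S9. Replacing $h$ by its image under $\theta\mapsto\tau\theta$, with $\tau$ near one, preserves the conclusions of that lemma and dilates $p_h$ by $\sqrt\tau$. Since $p_h$ is real analytic and nonzero, it cannot vanish on an open slab. We may thus assume that

$$
p_h(z_\alpha,\cdot)\not\equiv0. \tag{S6}
$$

*Step 1: reduction to one unit.* Suppose that $G\ge\epsilon|h|$ for some $\epsilon>0$. Then $G$ and $G\pm\epsilon h$ are priors with the same residual distribution. Let $T$ be any test of level $\alpha$.

Draw $\beta_2,\dots,\beta_n$, and the component of $\beta_1$ orthogonal to $c$, from centered normal distributions whose variance tends to infinity. The data are equivalent to $(Z_1,R_1)$, the remaining residuals, and the least squares estimates of the randomized coefficients. As in Lemma S4, the last two blocks are independent of $(Z_1,R_1)$, up to a vanishing error in total variation. Up to the same error, their law is the same for all three priors and for $\mu_1\in\{0,\mu\}$.

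Integrate $T$ over that law and take a weak-* limit point. We obtain a test $\bar T(z,x)$ with

$$
\int\bar T\,p_{G+\epsilon h}\le\alpha,\qquad\int\bar T\,p_{G-\epsilon h}\le\alpha. \tag{S7}
$$

Its power under $G$ is at least the infimum of $\mathbb E[T]$ over all $\beta$ with $\mu_1=\mu$.

By weak-* compactness, some test maximizes the power under $G$ subject to (S7). The maximum does not depend on $n$. Suppose that it equals $\mathrm{Pow}(G)$, and that the Neyman–Pearson test $T_{G,\mu}$ is almost everywhere unique. Then $T_{G,\mu}$ satisfies (S7). Its size under $G$ is exactly $\alpha$, so $\int T_{G,\mu}\,p_h=0$.

It therefore suffices to find $G\ge\epsilon|h|$ and $\mu>0$ for which $T_{G,\mu}$ is unique and $\int T_{G,\mu}\,p_h\ne0$.

*Step 2: perturbing a point mass.* Let $G'$ be either of the priors $|h|/\|h\|$ and $(|h|+h/2)/\|h\|$. Put $G=(1-\eta)\delta_*+\eta G'$, which dominates a positive multiple of $|h|$. Write $g=p_{G'}/\varphi$ and $g_h=p_h/\varphi$. Since $h$ has compact support in the interior of $\Theta$, both functions vanish at infinity and have bounded derivatives.

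Fix $\mu>0$ and let $\eta\to0$. Uniformly in $(z,x)$,

$$
\frac1\mu\log\frac{p_G(z-\mu,x)}{p_G(z,x)}+\frac\mu2=z+\frac\eta\mu\{g(z-\mu,x)-g(z,x)\}+O(\eta^2).
$$

The $z$-derivative of the left side is $1+O(\eta)$. So $T_{G,\mu}$ is unique, and it rejects on a set $\{z>z_\eta(x)\}$. The size constraint forces $z_\eta(x)=z_\alpha+O(\eta)$ uniformly in $x$. Hence, for a number $c_\eta$,

$$
z_\eta(x)=c_\eta-\frac\eta\mu W_\mu(x)+O(\eta^2),\qquad W_\mu(x)=g(z_\alpha-\mu,x)-g(z_\alpha,x).
$$

Let $U\sim\mathrm N(0,I_r)$. Expanding the size constraint to first order gives

$$
\mathbb E z_\eta(U)=z_\alpha+\eta\nu+O(\eta^2),\qquad \nu=\frac{\int_{z>z_\alpha}p_{G'}-\alpha}{\varphi(z_\alpha)} .
$$

Note that $\nu$ does not depend on $\mu$. Combining the last two displays,

$$
\int T_{G,\mu}\,p_h=\int_{z>z_\alpha}p_h-\eta\,\varphi(z_\alpha)\Big[\nu\,\mathbb E g_h(z_\alpha,U)-\frac1\mu\operatorname{Cov}\{g_h(z_\alpha,U),W_\mu(U)\}\Big]+O(\eta^2).
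$$

*Step 3: conclusion.* Suppose that the left side vanishes for both choices of $G'$, all $\mu>0$ and all sufficiently small $\eta$. Then the bracket vanishes for all $\mu$. Since $W_\mu$ is uniformly bounded, letting $\mu\to\infty$ shows that the first term of the bracket is zero. So the covariance is zero for every $\mu$. Letting $\mu\to\infty$ again gives

$$
\operatorname{Cov}\{g_h(z_\alpha,U),\,g(z_\alpha,U)\}=0 .
$$

The two choices of $g$ differ by a nonzero multiple of $g_h$. Hence $g_h(z_\alpha,U)$ has variance zero. Since $g_h(z_\alpha,\cdot)$ is continuous and vanishes at infinity, it is identically zero. This contradicts (S6). ∎

## Supplement F: Proof of Proposition 5

(a) Condition on all residuals. The $Z_i$, and hence the $P_i^+$, are then independent. On $\mathcal E$ we have $P_i^+\ge P_i(G)$ by (S4), so the null p-values are conditionally superuniform. For independent p-values with superuniform nulls, the false discovery rate of the procedure is at most $\alpha|\mathcal H_0|/n$ (Benjamini and Hochberg, 1995). The event $\mathcal E^c$ adds at most $1/n$. The second claim follows from Lemma S3, which gives

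$$
|P_i^+-P_i(G)|\le2e_G(R_i)+\mathbf 1(\mathcal E^c).
$$

(b) Let $G$ be the empirical distribution of the $\theta_i$. On $\mathcal E$, the inequality $P_i(\hat G)\le\alpha$ implies $P_i(G)\le\alpha+2e_G(R_i)$. Replace $Z_i$ by $Z_i-\mu_i$, which changes nothing for null units, and extend the sum to all $i$.

The average of the laws of $(Z_i-\mu_i,R_i)$ is $p_G$. Under $p_G$, the oracle p-value is uniform given the residual. The average rejection probability is thus at most $\alpha+2\int e_Gf_G+1/n$. ∎

## Supplement G: Proofs for Section 5

Here contrasts are written in the original coordinates of $\mathbb R^K$.

*Proof of Proposition 6(a).* Each group supports a nonzero vector of $\mathcal R$. Linear combinations of these vectors give $q(\mathcal R)=[0,\infty)^m\supset q(\mathcal N)$. ∎

*Proof of Proposition 6(b).* We have $q(t)=(\sum_kt_k^2,\sum_kw_kt_k^2)$. So $q(\mathcal S)$ is the cone over the range of the quotient $\sum_kw_kt_k^2/\sum_kt_k^2$ on $\mathcal S$. Moreover, $d(\mathcal S)=2$ exactly when this quotient is not constant on $\mathcal S$. Differences of pairs within an arm of size at least three give distinct values. Hence $d(\mathcal R)=d(\mathcal N)=2$.

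Label the observations so that $w_1>w_2>\cdots$. Let $t$ maximize the quotient on $\mathcal N=\{\sum_kt_k=0\}$, with value $w$. Then $w_2<(w_1+w_2)/2\le w<w_1$. The Lagrange condition shows that $t_k$ is a nonzero constant times $1/(w_k-w)$. So all $t_k$ with $k\geq2$ have the same sign.

The sum of $t$ over the arm that does not contain observation 1 is therefore nonzero, and $t\notin\mathcal R$. The maximum on $\mathcal R$ is thus strictly smaller than $w$, so $q(\mathcal R)\ne q(\mathcal N)$. ∎

*Proof of Proposition 6(c).* We compare groups 1 and 2. Write $t$ on group $j$ as $(s_j+a_j,s_j-a_j)$, and let $\delta_j\ne0$ be the difference of the covariate within that group. For a constant $\delta_0$, the space $\mathcal N$ is given by

$$
s_1=-s_2=s,\qquad s_j=0\ \ (j\ge3),\qquad \delta_0s+\sum_{j=1}^m\delta_ja_j=0 .
$$

On this space $q=2(a_1^2+s^2,\ a_2^2+s^2,\ a_3^2,\dots,a_m^2)$. At a generic point all $a_j$ are nonzero. A tangent vector $(\dot s,\dot a)$ in the kernel of the differential then has $\dot a_j=-s\dot s/a_j$ for $j=1,2$, and $\dot a_j=0$ for $j\ge3$. The linear constraint becomes

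$$
\dot s\,\{\delta_0-s(\delta_1/a_1+\delta_2/a_2)\}=0 .
$$

Since $m\ge3$, the coordinates $(s,a_1,a_2)$ vary freely, and the expression in braces is generically nonzero. So the kernel is trivial, and $d(\mathcal N)=m>m-1=\dim\mathcal R\ge d(\mathcal R)$.

For the last claim, let $E_j$ be the difference of the two observations in group $j$, divided by $\delta_j$. For distinct $j,k,l$, the product $(E_j-E_k)(E_j-E_l)$ has conditional mean $2\theta_j/\delta_j^2$. ∎

*Proof of Proposition 6(d).* Here $q(t)=(t_k^2)_k$, with differential $\dot t\mapsto(2t_k\dot t_k)_k$. A generic $t\in\mathcal S$ is nonzero in every coordinate that does not vanish identically on $\mathcal S$. The differential is then injective on $\mathcal S$. So $d(\mathcal R)=r<r+1=d(\mathcal N)$. ∎

*Proof of Remark 7.* The range of the quotient on $\mathcal R$ is $[5/2,(5+\epsilon)/2]$. By the proof of part (b), the design is in regime 2 for $0<\epsilon<1$, and in regime 3 for $\epsilon=0$.

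Fix the measure $h$ that Lemma S9 gives for $\epsilon=0$, and choose the coordinates in (3) continuously in $\epsilon$. By (4) and (S2), $A(h)$ and $B(h)$ are then continuous in $\epsilon$. As $\epsilon\to0$, the first tends to zero and the second to a positive limit. Since $B(h)\le A(h)^{2\gamma}$, it follows that $\gamma\to0$. ∎
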